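\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\TV}{\mathrm{TV}}

\title{The trace of a log-concave data augmentation operator\\ bounds its spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trace $s_1$ of a data augmentation operator is the integral of its
transition density along the diagonal. For an ergodic chain, a finite
trace guarantees a positive spectral gap, but in general it gives no
lower bound on that gap. We show that it does give one when the
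parameter space is Euclidean and the Hellinger kernel of the
augmentation is log-concave. This condition holds for every two-block
Gibbs sampler with a log-concave joint density. It also holds for the
P\'olya-Gamma sampler under a log-concave prior and for the usual
sampler for regression with Laplace errors. Under it, the $j$th
nontrivial eigenvalue of a trace-class operator satisfies
$1-\lambda_j\ge c\min\{1,j^2/s_1^2\}$. The constant $c$ is universal,
and the bound is sharp up to its value for every $j$. In particular,
the spectral gap is at least $c/s_1^2$ in all dimensions, without
smoothness or strong convexity. The burn-in time is at most of order
$s_1^2+\log(1+\chi^2)$, where $\chi^2$ is the initial chi-square
distance. Under the same condition, but without a finite trace, a
chain with a warm start reaches any fixed accuracy in $O(e^{2I})$
steps, where $I$ is the mutual information between the parameter and
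the latent data. All of these results follow from one dimension-free
isoperimetric inequality.
\end{abstract}

\section{Introduction}

Data augmentation (DA) is a standard way of sampling from an
intractable density $\pi_U$ on $\R^d$ \citep{TW87}. One introduces a
latent variable $V$ and draws alternately from $\pi_{V|U}$ and
$\pi_{U|V}$. This produces a reversible Markov chain with a transition
density $p(u,u')$ and a non-negative Markov operator $P$. The spectral
gap $\delta$ of $P$ governs both the rate at which the chain forgets
its starting point and the variance of ergodic averages.

Many DA operators are trace-class \citep[see e.g.][]{CK17,CR17,QH18}.
Their eigenvalues $1=\lambda_0\ge\lambda_1\ge\cdots$ then have the
finite sum
\[
s_1=\int p(u,u)\,du .
\]
This integral involves a single step of the chain and does not require
the normalizing constant of $\pi_U$. Its finiteness is normally used
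only qualitatively, to conclude that $\delta=1-\lambda_1$ is positive.
\citet{QHK19} extracted quantitative information from the higher power
sums $s_k=\sum_j\lambda_j^k$. They estimate $s_k$ by simulation and use
the bound $\lambda_1\le(s_k-1)^{1/k}$, which is informative once
$s_k<2$. In general there is no way to tell from $s_1$ how large $k$
must be. A chain that switches very rarely between two regions, and
mixes quickly within each, has a small trace and almost no gap.

We prove that this cannot happen for a large class of DA algorithms.
Our assumption is that the \emph{Hellinger kernel}
\[
H(u,u')=\int\sqrt{\pi_{U,V}(u,v)\,\pi_{U,V}(u',v)}\;\nu(dv)
\]
is log-concave on $\R^{2d}$. The assumption contains no constants and
can often be checked by inspection. It holds whenever $\pi_{U,V}$ is
log-concave, as in the probit sampler of \citet{AC93}. It also holds
when log-concave factors of a log-concave target are written as scale
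mixtures of normals and the remaining factor is log-concave, even
though $\pi_{U,V}$ is then usually not log-concave. All three chains
studied numerically by \citet{QHK19} satisfy it.

Our main result is that, if $H$ is log-concave and $s_1<\infty$, then
\begin{equation}\label{intro1}
1-\lambda_j\;\ge\;c\,\min\Big\{1,\frac{j^2}{s_1^2}\Big\},\qquad j\ge1,
\end{equation}
for a universal constant $c>0$. Up to a constant, such a chain is thus
no slower, at any eigenvalue, than a random walk on a path with $s_1$
vertices. The dimensions of $U$ and $V$ play no role, and
\eqref{intro1} is sharp up to the value of $c$. Within this class, any
trace-class proof that bounds $s_1$ is therefore also a bound on the
convergence rate. Moreover, runs of length $k=O(s_1^2)$ always suffice
to make the power sum bound informative.

We obtain two bounds in total variation under the same condition
on~$H$. If $s_1<\infty$, then a chain started at $u$ reaches any fixed
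accuracy after $O(s_1^2+\log\{p(u,u)/\pi_U(u)\})$ steps, for almost
every $u$. The two terms are added, whereas a bound based on the gap
alone would multiply them. Whether or not $s_1$ is finite, a chain
whose initial density is at most a fixed multiple of $\pi_U$ needs only
$O(e^{2I})$ steps, where $I$ is the mutual information between $U$
and~$V$. The bivariate normal Gibbs sampler attains this order.

Existing quantitative results for log-concave Gibbs samplers take
geometric quantities as input. \citet{ALZ24} use a condition number.
\citet{GDK25}, \citet{KV26} and \citet{AP26} combine an isoperimetric
or Poincar\'e constant with control of the local moves.
\citet{LZ24}, \citet{AZ25} and \citet{CQ25} treat probit, logistic and
lasso models through their specific structure. Those bounds can be far
better than ours in high dimensions, since the trace may be exponential
in $d$ when the gap is not small. Our constants are also too poor to
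replace a numerical estimate of $\delta$. What \eqref{intro1} provides
is a relation between the trace and the gap that holds over the whole
class. We know of no earlier result of this kind.

The closest precedents lie in other areas. On a connected regular graph
the analogue of \eqref{intro1}, with the number of vertices in place of
$s_1$, is known \citep{LO81,LOG18}. There every cut contains an edge, a
fact with no counterpart on a continuous space. For diffusions with
log-concave targets, bottlenecks are excluded by curvature arguments
\citep{Bus82,Mil09,FS13}, which are not available for a DA kernel. For
a log-concave pair of scalar variables, \citet{LEG17} show that the
common information exceeds the mutual information by at most a
constant. Our proof uses the localization method of \citet{LS93}. It
also builds on an idea from the analysis of the ball walk and
hit-and-run, namely that convexity prevents the local step size from
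collapsing in the interior \citep{KLS97,Lov99}.

Section~\ref{sec:da} sets up the notation and gives conditions under
which $H$ is log-concave. The isoperimetric inequality is established
in Section~\ref{sec:iso}. Section~\ref{sec:eig} contains the proof of
\eqref{intro1}, and Section~\ref{sec:tv} the total variation bounds.
Section~\ref{sec:ex} treats sharpness and several statistical models.
A one-dimensional estimate is proved in the appendix.

\section{Data augmentation operators and the Hellinger kernel}\label{sec:da}

Let $(S_V,\mathcal V,\nu)$ be a countably generated $\sigma$-finite
measure space. Let $(U,V)$ have density $\pi_{U,V}$ on $\R^d\times S_V$
with respect to the product of Lebesgue measure and $\nu$. We fix one
measurable version of this density, and we use the same symbol for a
density and its distribution. The DA chain $U_0,U_1,\dots$ has
transition density
\[
p(u,u')=\int_{S_V}\pi_{U|V}(u'|v)\,\pi_{V|U}(v|u)\,\nu(dv).
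\]
The chain is stationary unless we say otherwise. Norms and inner
products of functions on $\R^d$ are those of $L^2(\pi_U)$. The letters
$c$ and $C$ denote positive universal constants whose values may change
from line to line.

The Markov operator $P$ is self-adjoint and non-negative. Its Dirichlet
form is
\begin{equation}\label{dirichlet}
\cE(f)=\langle f,f-Pf\rangle=\tfrac12\E\{f(U_0)-f(U_1)\}^2
=\E\{f(U)-\E[f(U)|V]\}^2,
\end{equation}
and $\delta=\inf\cE(f)/\var f$, the infimum being over non-constant $f$.
The flow out of a Borel set $A$ is
$Q(A)=\cE(1_A)=\Prob(U_0\in A,\,U_1\notin A)$. For $\varphi\ge0$, the
Cauchy-Schwarz inequality gives the usual co-area estimate
\citep{LS88},
\begin{equation}\label{coarea}
\int_0^\infty Q(\{\varphi^2>t\})\,dt
=\tfrac12\E|\varphi^2(U_0)-\varphi^2(U_1)|
\le\sqrt{2\cE(\varphi)}\,\|\varphi\| .
\end{equation}

Define the \emph{local trace} of $A$ by
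\[
s(A)=\int_Ap(u,u)\,du ,
\]
and put $s_1=s(\R^d)$. By Theorem~2 of \citet{QHK19}, $P$ is
trace-class if and only if $s_1<\infty$. In that case
$s_1=\sum_{j\ge0}\lambda_j\ge1$, where the positive eigenvalues are
listed with multiplicity and followed by zeros if there are finitely
many. Also, $p(u,u')/\pi_U(u')$ has squared norm $s_2\le s_1$ in
$L^2(\pi_U\times\pi_U)$.

Our structural condition is the following.
\begin{itemize}
\item[(H)] The Hellinger kernel $H$ is finite and log-concave on
$\R^d\times\R^d$.
\end{itemize}
Log-concave functions are allowed to vanish. Since $H(u,u)=\pi_U(u)$,
condition (H) forces the target to be log-concave. The quantities in
our conclusions are unchanged by a smooth reparametrization of $U$, so
it is enough that (H) hold in some coordinate system.

\begin{proposition}\label{prop:H}
Condition {\rm(H)} holds in each of the following cases.
\begin{enumerate}
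\item[\rm(a)] $S_V=\R^n$, $\nu$ is Lebesgue measure, and $\pi_{U,V}$ is
log-concave.
\item[\rm(b)] $S_V=(0,\infty)^n$, $\nu$ is a product of finite measures
$w_1,\dots,w_n$, and
\[
\pi_{U,V}(u,v)=q(u)\prod_{i=1}^n\exp\{-v_i|\ell_i(u)|^2/2\}.
\]
Here $q$ is log-concave, each $\ell_i$ is an affine map into a
Euclidean space, and each $\phi_i(x)=\int e^{-vx^2/2}\,w_i(dv)$ is
log-concave on $\R$.
\end{enumerate}
\end{proposition}

\begin{proof}
In case (a), the integrand defining $H$ is log-concave in $(u,u',v)$
and decays exponentially. Integrating out $v$ preserves log-concavity
\citep{Pre73}. In case (b),
\[
H(u,u')=\sqrt{q(u)q(u')}\;\prod_{i=1}^n
\phi_i\Big(\sqrt{\{|\ell_i(u)|^2+|\ell_i(u')|^2\}/2}\Big).
\]
The argument of $\phi_i$ is convex in $(u,u')$, and $\log\phi_i$ is
concave and non-increasing on $[0,\infty)$. So every factor is
log-concave.
\end{proof}

Let $S$ be the interior of $\{\pi_U>0\}$. Under (H) this is a convex
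set of probability one. For $u,u'\in S$, put
\[
e_u(v)=\sqrt{\pi_{V|U}(v|u)},\qquad
a(u,u')=\int e_ue_{u'}\,d\nu=\frac{H(u,u')}{\sqrt{\pi_U(u)\pi_U(u')}}\in[0,1].
\]
The \emph{overlap} of a probability measure $\rho$ on $S$ is
\begin{equation}\label{overlap}
b(\rho)=\iint a(u,u')\,\rho(du)\,\rho(du')
=\int_{S_V}\Big(\int e_u(v)\,\rho(du)\Big)^2\nu(dv)\in(0,1].
\end{equation}
It measures how hard it is to tell two independent draws from $\rho$
apart by looking at their latent variables. In coding theory,
$-\log b(\rho)$ is the cutoff rate of the channel $\pi_{V|U}$ with
input $\rho$. The second expression in \eqref{overlap} shows that $b$
is convex in $\rho$.

\section{An isoperimetric inequality}\label{sec:iso}

Write $\rho^A$ for $\rho$ conditioned on $A$. We show in this section
that the chain leaves a set $A$ at a rate no smaller than a multiple of
$b(\pi_U^A)$, unless $A$ already has probability close to one. Here is
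the one-dimensional statement, whose proof is in the appendix. Put
$c_0=2\times10^{-6}$.

\begin{proposition}\label{prop:1d}
Let $f$ be a positive probability density on an open interval $\cI$.
Let $h$ be a symmetric log-concave function on $\cI^2$ such that
$h(t,t)=f(t)$ and $a(t,t'):=h(t,t')/\sqrt{f(t)f(t')}\le1$. Let
$A\subset\cI$ have mass $m=\int_Af\in(0,1)$. If $r\ge0$ is measurable
and
\begin{equation}\label{rcond}
\sqrt{r(t)}+\sqrt{r(t')}\ge a(t,t')\qquad\text{whenever }t\in A,\ t'\notin A,
\end{equation}
then
\[
\int_\cI rf\;\ge\;\frac{c_0(1-m)^2}{m}\int_A\int_Aa(t,t')f(t)f(t')\,dt\,dt'.
\]
\end{proposition}

To pass to $\R^d$ we use the following case of Theorem~1.2 of
\citet{Kla17}. Let $S\subset\R^d$ be open and convex, with $d\ge2$.
Let $g$ satisfy $\int_S(1+|u|)|g(u)|\,du<\infty$ and $\int_Sg(u)\,du=0$.
Then Lebesgue measure on $S$ is a mixture of measures $\mu_\omega$ with
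$\int g\,d\mu_\omega=0$. Almost every $\mu_\omega$ either is supported
on a single point or has a positive log-concave density on an open
segment, possibly unbounded, in $S$. Measures of the second kind are
called needles.

\begin{theorem}\label{thm:iso}
Assume {\rm(H)}. For every Borel set $A$ with $m=\pi_U(A)\in(0,1)$,
\[
Q(A)\ge c_0\,m(1-m)^2\,b(\pi_U^A).
\]
\end{theorem}

\begin{proof}
Let $\gamma(v)\in[0,1]$ be a version of $\Prob(U\in A|V=v)$. For
$u\in S$, set
\[
r(u)=\int\{1_A(u)-\gamma(v)\}^2\,\pi_{V|U}(v|u)\,\nu(dv).
\]
By \eqref{dirichlet}, $Q(A)=\int r\,d\pi_U$. If $u\in A$ and
$u'\notin A$, the Cauchy-Schwarz inequality gives
\[
a(u,u')=\int(1-\gamma)e_ue_{u'}\,d\nu+\int\gamma\,e_ue_{u'}\,d\nu
\le\sqrt{r(u)}+\sqrt{r(u')}.
\]
So \eqref{rcond} holds along every line. When $d=1$ the theorem is
Proposition~\ref{prop:1d}.

For $d\ge2$, apply the needle decomposition to $g=(1_A-m)\pi_U$. This
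function never vanishes on $S$, so single points carry no mass.
Multiplying each needle by $\pi_U$ and normalizing, we obtain
probability measures $\pi_\omega$ and a mixing distribution $M$ with
\[
\pi_U=\int\pi_\omega\,M(d\omega),\qquad\pi_\omega(A)=m .
\]
In an arc length parametrization $t\mapsto u_t$, the density of
$\pi_\omega$ is $f(t)=J(t)\pi_U(u_t)$, with $J$ positive and
log-concave. By (H), the function
\[
h(t,t')=\sqrt{J(t)J(t')}\,H(u_t,u_{t'})
\]
is log-concave. It equals $f$ on the diagonal, and
$h(t,t')/\sqrt{f(t)f(t')}=a(u_t,u_{t'})$. Proposition~\ref{prop:1d}
therefore gives $\int r\,d\pi_\omega\ge c_0m(1-m)^2b(\pi_\omega^A)$.

Because every needle gives $A$ the same mass, we have
$\pi_U^A=\int\pi_\omega^A\,M(d\omega)$. Jensen's inequality, applied
for each $v$ in \eqref{overlap}, shows that
$\int b(\pi_\omega^A)\,M(d\omega)\ge b(\pi_U^A)$. Integrating over
$\omega$ completes the proof.
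\end{proof}

A set that is hard to leave and has a small local trace must have a
large overlap. This observation turns Theorem~\ref{thm:iso} into an
inequality of Faber-Krahn type, with $s(\cdot)$ in the role of volume.
Put $c_1=c_0^2/50=8\times10^{-14}$.

\begin{corollary}\label{cor:fk}
Assume {\rm(H)}. Let $\pi_U(A)\le1/2$ and $s(A)<\infty$. If
$\varphi\in L^2(\pi_U)$ is non-negative and vanishes outside $A$, then
\[
\cE(\varphi)\ge\frac{c_1\|\varphi\|^2}{\max\{1,s(A)\}^2}.
\]
\end{corollary}

\begin{proof}
Let $B\subset A$ have mass $m>0$, and put
\[
Y_q(v)=\int_B\pi_{V|U}(v|u)^q\,\pi_U(u)\,du .
\]
Then $Y_1\le\pi_V$, and H\"older's inequality gives
$Y_1^{3/2}\le Y_{1/2}Y_2^{1/2}$. With all integrals taken over
$\{\pi_V>0\}$,
\[
m-Q(B)=\int\frac{Y_1^2}{\pi_V}\,d\nu
\le\int\frac{Y_1^{3/2}}{\pi_V^{1/2}}\,d\nu
\le\Big(\int Y_{1/2}^2\,d\nu\int\frac{Y_2}{\pi_V}\,d\nu\Big)^{1/2}
\le m\sqrt{b(\pi_U^B)\,s(B)} .
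\]
By Theorem~\ref{thm:iso}, the ratio $x=Q(B)/m$ therefore satisfies
$x\,s(A)\ge c_0(1-x)^2/4$. Considering $x\le1/10$ and $x>1/10$
separately, we get
\[
\frac{Q(B)}{\pi_U(B)}\ge\frac{c_0}{5\max\{1,s(A)\}}.
\]
Apply this to the sets $B=\{\varphi^2>t\}$ in \eqref{coarea}.
\end{proof}

\section{Eigenvalues and power sums}\label{sec:eig}

We can now prove the main result. The bound on the gap follows quickly
from Corollary~\ref{cor:fk}. For the higher eigenvalues we use the
spectral embedding, as do \citet{LOT14} and \citet{LOG18}. We localize
it at a scale that varies from point to point, which avoids the loss of
a logarithmic factor.

\begin{theorem}\label{thm:main}
Assume that {\rm(H)} holds and that $s_1<\infty$. Then
$\delta\ge c_1/s_1^2$. Moreover, for a universal constant $c>0$,
\[
1-\lambda_j\ge c\,\min\Big\{1,\frac{j^2}{s_1^2}\Big\}\qquad\text{for all }j\ge1 .
\]
\end{theorem}

\begin{proof}
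Given a real $f\in L^2(\pi_U)$, let $\varphi_+$ and $\varphi_-$ be the
positive and negative parts of $f$ minus a median of $f$. By
Corollary~\ref{cor:fk},
\[
\cE(f)\ge\cE(\varphi_+)+\cE(\varphi_-)
\ge\frac{c_1}{s_1^2}\big(\|\varphi_+\|^2+\|\varphi_-\|^2\big)
\ge\frac{c_1}{s_1^2}\,\var f .
\]
This is the first claim.

Fix a universal constant $K$ with $K^2>768/c_1$. Put $N=j+1$ and
$\theta=1-\lambda_j>0$. It suffices to show that
\begin{equation}\label{count}
N\le256Ks_1\sqrt\theta\qquad\text{whenever }K\sqrt\theta\le1 .
\end{equation}
The first claim gives $Ks_1\sqrt\theta\ge1$, so we may assume that
$N\ge32$.

\medskip\noindent\emph{The embedding.}
Let $f_0=1,f_1,\dots,f_j$ be real orthonormal eigenfunctions for
$\lambda_0,\dots,\lambda_j$. Put $F=(f_0,\dots,f_j)$, $R=|F|\ge1$ and
$\Psi=F/R$. Write $R_i=R(U_i)$ and $\Psi_i=\Psi(U_i)$ for $i=0,1$.
Then
\begin{equation}\label{energy}
\E\big[(R_0-R_1)^2+R_0R_1|\Psi_0-\Psi_1|^2\big]
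=\E|F(U_0)-F(U_1)|^2\le2\theta N .
\end{equation}
Let $\sigma$ be the image of the measure $R^2\,d\pi_U$ under $\Psi$. It
lives on the unit sphere of $\R^N$ and has total mass $N$. By
orthonormality, $\int(x\cdot y)^2\,\sigma(dy)=1$ for every unit vector
$x$. Let $B(x,r)$ denote the open Euclidean ball. Since
$x\cdot y>1/2$ for unit vectors $y\in B(x,1)$, we have
$\sigma(B(x,1))\le4$.

Let $r_*$ be the smallest of $1,4^{-1},4^{-2},\dots$ that is at least
$K\sqrt\theta$, so that $r_*<4K\sqrt\theta$. For a unit vector $x$,
let $r(x)$ be the largest minimizer of $\sigma(B(x,r))/r$ over
$r\in\{1,4^{-1},\dots,r_*\}$. Let $X=\{x:r(x)=r_*\}$, which is a Borel
set. By minimality,
\begin{equation}\label{scales}
\sigma(B(x,r(x)))\le4r(x)\ \text{ for all }x,\qquad
\sigma(B(x,r(x)/4))\ge\tfrac14\sigma(B(x,r(x)))\ \text{ for }x\notin X.
\end{equation}

\medskip\noindent\emph{Case 1: $\sigma(X)\ge N/2$.}
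Let $G$ be the event that $\Psi_0\in X$ and $|\Psi_0-\Psi_1|<r_*$. By
\eqref{energy},
\begin{align*}
\E[R_0R_11_G]
&\ge\sigma(X)-\E\big[R_0|R_0-R_1|\big]
-r_*^{-2}\,\E\big[R_0R_1|\Psi_0-\Psi_1|^2\big]\\
&\ge N\big(\tfrac12-\sqrt{2\theta}-2K^{-2}\big)\ge N/4 .
\end{align*}
The density of $(U_0,U_1)$ with respect to $\pi_U\times\pi_U$ has
squared norm at most $s_1$. The Cauchy-Schwarz inequality and
\eqref{scales} thus give
\[
\big(\E[R_0R_11_G]\big)^2\le s_1\int_X\sigma(B(x,r_*))\,\sigma(dx)\le4s_1r_*N .
\]
Hence $N\le64s_1r_*$, which implies \eqref{count}.

\medskip\noindent\emph{Case 2: $\sigma(X)<N/2$.}
Choose unit vectors $x_1,x_2,\dots$ in turn, and write $r_i=r(x_i)$. At
each stage, take a point with the largest value of $r(\cdot)$ among
those outside $X$ and outside the earlier balls $B(x_i,r_i)$. The
chosen points are $r_*$-separated, so the process stops. The balls
$B(x_i,r_i)$ then cover the complement of $X$ in the sphere, and the
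balls $B(x_i,r_i/2)$ are disjoint. With $m_i=\sigma(B(x_i,r_i))$, we
have
\[
\sum_im_i\ge N/2,\qquad m_i\le4r_i\le4 .
\]

Define $h_i(y)=(r_i/2-|y-x_i|)_+$ and $\varphi_i=R\,h_i(\Psi)$. The
sets $A_i=\{\varphi_i>0\}$ are disjoint, and \eqref{scales} gives
$\|\varphi_i\|^2\ge r_i^2m_i/64$. At any point at most one $h_i$ is
non-zero. So the vector $h=(h_i)$ satisfies $|h|\le1/2$ and is
$\sqrt2$-Lipschitz. Consequently,
\[
|R_0h(\Psi_0)-R_1h(\Psi_1)|
\le\tfrac12|R_0-R_1|+\sqrt{2R_0R_1}\,|\Psi_0-\Psi_1|
\le\tfrac32|F(U_0)-F(U_1)|,
\]
and \eqref{energy} yields $\sum_i\cE(\varphi_i)\le3\theta N$.

Discard the indices with $m_i=0$ or $\cE(\varphi_i)>12\theta m_i$.
Their $m_i$ sum to at most $N/4$. Also discard the index with
$\pi_U(A_i)>1/2$, if there is one. The remaining $m_i$ sum to at least
$N/4-4\ge N/8$. For each remaining $i$, Corollary~\ref{cor:fk} gives
\[
\frac{c_1}{\max\{1,s(A_i)\}^2}\le\frac{\cE(\varphi_i)}{\|\varphi_i\|^2}
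\le\frac{768\,\theta}{r_i^2}.
\]
By the choice of $K$, this means that
$\max\{1,s(A_i)\}>r_i/(K\sqrt\theta)\ge1$. Hence
$s(A_i)\ge m_i/(4K\sqrt\theta)$. Summing over these disjoint sets, we
get $s_1\ge N/(32K\sqrt\theta)$, and \eqref{count} follows.
\end{proof}

The first power sum thus bounds all the others.

\begin{corollary}\label{cor:sk}
Assume that {\rm(H)} holds and that $s_1<\infty$. For every $k\ge1$,
\[
s_k-1\le\frac{Cs_1}{\sqrt k}\,\exp\Big(-\frac{ck}{s_1^2}\Big).
\]
In particular, $(s_k-1)^{1/k}\le\exp(-c/s_1^2)$ whenever $k\ge C^2s_1^2$.
\end{corollary}

\begin{proof}
Let $c$ be the constant of Theorem~\ref{thm:main}. The terms of
$s_k-1$ with $j\le s_1$ sum to at most
\[
\sum_{j\ge1}e^{-ckj^2/s_1^2}
\le e^{-ck/(2s_1^2)}\int_0^\infty e^{-ckx^2/(2s_1^2)}\,dx
\le\frac{Cs_1}{\sqrt k}\,e^{-ck/(2s_1^2)} .
\]
The other terms sum to at most
$s_1e^{-c(k-1)}\le Cs_1k^{-1/2}e^{-ck/2}$. Since $s_1\ge1$, the result
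follows after renaming the constants.
\end{proof}

\section{Convergence in total variation}\label{sec:tv}

A spectral gap bounds the burn-in time by the product of $1/\delta$ and
the logarithm of the initial chi-square distance. Because the local
trace is additive over disjoint sets, we can replace this product by a
sum. The passage from exit times to total variation in the proof
follows \citet{BHP17}.

\begin{theorem}\label{thm:burn}
Assume that {\rm(H)} holds and that $s_1<\infty$. Let $\mu$ be a
distribution with density $g_0\in L^2(\pi_U)$ with respect to $\pi_U$.
For every $k\ge1$,
\[
\|\mu P^k-\pi_U\|_{\TV}\le\frac Ck\big(s_1^2+\log\|g_0\|^2\big).
\]
In particular, for $\pi_U$-almost every $u$,
\[
\|P^{k+1}(u,\cdot)-\pi_U\|_{\TV}
\le\frac Ck\Big(s_1^2+\log\frac{p(u,u)}{\pi_U(u)}\Big).
\]
\end{theorem}

\begin{proof}
Let $\pi_U(A)\le1/2$, and let $T=\min\{k\ge0:U_k\notin A\}$. We first
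show that
\begin{equation}\label{exit}
\E_\mu T\le C\big(s_1^2+\log\|g_0\|^2\big).
\end{equation}
The operator $P_A=1_AP1_A$ is non-negative. By Corollary~\ref{cor:fk}
and the inequality $\cE(|f|)\le\cE(f)$, its norm is at most
$\rho:=1-c_1/s_1^2$. So the Green function
$g=\sum_{k\ge0}P_A^k(1_Ag_0)$ satisfies
\[
\|g\|\le\Lambda:=s_1^2\|g_0\|/c_1 .
\]
It is non-negative and vanishes outside $A$, and $g-Pg=g_0$ on $A$. By
reversibility, $\E_\mu T=\int g\,d\pi_U$.

For $t>0$, let
\[
\psi=\min\{(g-t/2)_+,\,7t/2\},\qquad\varphi=\min\{\psi,\,7t/2-\psi\}.
\]
Here $\psi$ is a non-decreasing $1$-Lipschitz function of $g$, and
$\varphi$ is a $1$-Lipschitz function of $\psi$. Therefore
\[
\cE(\varphi)\le\cE(\psi)\le\langle g-Pg,\psi\rangle=\langle g_0,\psi\rangle\le4t .
\]
The function $\varphi$ vanishes outside $E_t=\{t/2<g<4t\}\subset A$,
and $\varphi^2\ge tg/4$ on $\{t<g\le2t\}$. Corollary~\ref{cor:fk}
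gives
\[
\int_{\{t<g\le2t\}}g\,d\pi_U\le\frac{16}{c_1}\big\{1+s(E_t)^2\big\}.
\]
Sum this over those $t=1,2,4,\dots$ that do not exceed $\Lambda^2$.
Each point lies in at most three of the sets $E_t$, so
$\sum_ts(E_t)^2\le9s_1^2$. The sets $\{g\le1\}$ and $\{g>\Lambda^2\}$
each contribute at most one to $\int g\,d\pi_U$. Thus
\[
\E_\mu T\le2+\frac{16}{c_1}\big(1+2\log_2\Lambda+9s_1^2\big),
\]
which proves \eqref{exit}.

Now fix a Borel set $B$. Put $f=1_B-\pi_U(B)$, $n=\lceil k/2\rceil$ and
$f^*=\sup_{l\ge n}|P^lf|$. The maximal inequality of \citet{Sta66}
states that $\|\sup_{l\ge0}|P^{2l}h|\,\|\le2\|h\|$ for a reversible
Markov operator $P$ and any $h\in L^2(\pi_U)$. Applied to $P^nf$ and
$P^{n+1}f$, it gives $\|f^*\|\le2\rho^n$. So $A=\{f^*>3\rho^n\}$ has
probability at most $1/2$. By the strong Markov property at the exit
time $T$ from $A$,
\[
|\E_\mu f(U_k)|\le\Prob_\mu(T>k-n)+3\rho^n
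\le\frac{2\,\E_\mu T}{k}+\frac{6s_1^2}{c_1k}.
\]
Together with \eqref{exit}, this proves the first assertion.

For the second, take $\mu=P(u,\cdot)$. Then $g_0(U)$ is the conditional
expectation of $\pi_{V|U}(V|u)/\pi_V(V)$ given $U$. By Jensen's
inequality,
\[
\|g_0\|^2\le\int\frac{\pi_{V|U}(v|u)^2}{\pi_V(v)}\,\nu(dv)
=\frac{p(u,u)}{\pi_U(u)}.\qedhere
\]
\end{proof}

The trace can be infinite because of regions that the chain almost
never visits. The mutual information
\[
I=\E\log\frac{\pi_{V|U}(V|U)}{\pi_V(V)}
\]
is much less sensitive to such regions. The ratio inside the logarithm
has mean $s_1$, so $e^I\le s_1$. The next result does not require $P$
to be compact.

\begin{theorem}\label{thm:info}
Assume {\rm(H)}. If $\mu$ is a distribution with $\mu\le M\pi_U$, then
for every $k\ge1$,
\[
\|\mu P^k-\pi_U\|_{\TV}\le\frac{CM}{b(\pi_U)\sqrt k}\le\frac{CMe^I}{\sqrt k}.
\]
\end{theorem}

\begin{proof}
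Write $b=b(\pi_U)$. By \eqref{overlap} and the inequalities of
Cauchy-Schwarz and Jensen,
\[
\sqrt b\ge\iint e_u(v)\sqrt{\pi_V(v)}\,\pi_U(u)\,du\,\nu(dv)
=\E\sqrt{\frac{\pi_V(V)}{\pi_{V|U}(V|U)}}\ge e^{-I/2}.
\]
This gives the second inequality.

Let $m=\pi_U(A)\in(0,1)$. We use the convexity of the overlap and then
apply Theorem~\ref{thm:iso} to $A$ and $A^c$, obtaining
\[
b\le m\,b(\pi_U^A)+(1-m)\,b(\pi_U^{A^c})\le\frac{Q(A)}{c_0m^2(1-m)^2}.
\]
In particular, $Q(A)\ge c_0bm^2/4$ when $m\le1/2$.

Let $0\le f\le1$, and let $\varphi$ be the positive or the negative
part of $f$ minus a median of $f$. By \eqref{coarea} and Jensen's
inequality,
\[
\sqrt{2\cE(f)}\,\|\varphi\|\ge\frac{c_0b}{4}\int_0^1\pi_U(\varphi^2>t)^2\,dt
\ge\frac{c_0b}{4}\|\varphi\|^4 .
\]
For one of the two parts, $\|\varphi\|^2\ge(\var f)/2$. Hence
$\cE(f)\ge\alpha(\var f)^3$, where $\alpha=(c_0b)^2/256$.

This inequality applies to each $P^kf$. Since $P$ is a non-negative
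contraction, the variances $v_k=\var(P^kf)$ satisfy
$v_k-v_{k+1}\ge\cE(P^kf)\ge\alpha v_k^3$. As long as they are positive,
convexity of $x^{-2}$ gives $v_{k+1}^{-2}\ge v_k^{-2}+2\alpha$. So
$v_k\le(2\alpha k)^{-1/2}$. Writing
$P^k=P^{\lfloor k/2\rfloor}P^{\lceil k/2\rceil}$, we conclude that
\[
|\mathrm{cov}\{f(U_0),\tilde f(U_k)\}|\le\frac{C}{b\sqrt k}
\]
for $k\ge2$ and all $f,\tilde f$ with values in $[0,1]$. For $k=1$ this
is trivial, since $b\le1$. Finally, take $f=M^{-1}\,d\mu/d\pi_U$ and
let $\tilde f$ range over indicator functions.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Chains that attain the bounds}

Let $U$ be uniform on $(0,L)$ with $L\ge2$, and let $V=U+Z$, where $Z$
is an independent standard normal variable. The joint density is
log-concave. Its trace satisfies
\[
s_1\le\int_\R\sup_{0<u<L}\pi_{V|U}(v|u)\,dv=1+L/\sqrt{2\pi}\le L .
\]
Let $f$ be a linear combination of $\cos(\pi iu/L)$ for $0\le i\le j$.
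By \eqref{dirichlet}, $\cE(f)\le\E\{f(U+Z)-f(U)\}^2$. Since $f$ is
even, we may take $U$ to be uniform on the full period $(-L,L)$ in this
expectation. Parseval's identity then bounds it by
$(\pi j/L)^2\|f\|^2$. The min-max principle gives
\[
1-\lambda_j\le\pi^2j^2/L^2\le\pi^2j^2/s_1^2\qquad\text{for all }j .
\]
The first inequality also shows that $s_1\to\infty$ as $L\to\infty$.
So Theorem~\ref{thm:main} is sharp up to a constant, for all $j$ at
once.

Next, let $(U,V)$ be a centered bivariate normal vector with squared
correlation $\lambda\in(0,1)$. Then $e^{-2I}=1-\lambda$. Let $\mu$ be
$\pi_U$ conditioned on $u>0$, so that $M=2$. The orthant formula gives
\[
\Prob_\mu(U_k>0)-\tfrac12=\arcsin(\lambda^k)/\pi .
\]
For $k\le e^{2I}/4$ we have $\lambda^k\ge3/4$, and the right side
exceeds $1/4$. The time scale $e^{2I}$ in Theorem~\ref{thm:info}
therefore cannot be improved.

\subsection{The role of the assumptions}

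Log-concavity of the target alone is not enough. Let $U$ be standard
normal, and let $V$ be the sign of $U$, reversed with probability
$\varepsilon\in(0,1/2)$. The only non-zero eigenvalues are $1$ and
$(1-2\varepsilon)^2$. So $s_1<2$ and $I\le\log2$, while
$\delta\le4\varepsilon$.

Nor can the trace in Theorem~\ref{thm:main} be replaced by a function
of $I$. Let $(U,V)$ be a standard normal vector in $\R^2$, conditioned
to lie in the convex cone
\[
\Big\{(u,v):u>-R,\ v>-R,\ \Big|\log\frac{u+R}{v+R}\Big|\le R^{-1/2}\Big\}.
\]
The normal probability $z_R$ of this cone tends to one as
$R\to\infty$, and so $I\le-\log z_R\to0$. One iteration multiplies
$U+R$ by at most $\exp(2R^{-1/2})$. As $t\downarrow0$, the probability
of $A_t=\{u<t-R\}$ is asymptotically proportional to $t^2$. Therefore
\[
\delta\le\limsup_{t\downarrow0}\frac{Q(A_t)}{\pi_U(A_t)}
\le1-\exp(-4R^{-1/2}),
\]
which tends to zero as $R\to\infty$.

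\subsection{Bayesian binary regression}

Consider responses $y_i\in\{0,1\}$ with covariates $x_i$, and a
log-concave prior $q_0$ on $\beta$ that yields a proper posterior. The
probit sampler of \citet{AC93} has joint density proportional to
\[
q_0(\beta)\prod_{i=1}^n\exp\{-(z_i-x_i^T\beta)^2/2\}\,1\{(2y_i-1)z_i>0\}.
\]
This is log-concave, so Proposition~\ref{prop:H}(a) applies.

The P\'olya-Gamma sampler for logistic regression \citep{PSW13} has the
form in Proposition~\ref{prop:H}(b), with
\[
\ell_i(\beta)=x_i^T\beta,\qquad
q(\beta)\propto q_0(\beta)\exp\Big\{\sum_i(y_i-\tfrac12)x_i^T\beta\Big\},\qquad
\phi_i(x)=\frac1{\cosh(x/2)} .
\]
Theorem~\ref{thm:info} thus holds for both samplers, whatever the
design and the responses. Theorems~\ref{thm:main} and~\ref{thm:burn}
hold whenever the trace is finite. Sufficient conditions for this are
given by \citet{CK17} and \citet{CR17}.

\subsection{Linear regression with log-concave errors}

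Let $y_i=x_i^T\beta+\sigma\varepsilon_i$ for $i=1,\dots,n$, with
$\beta\in\R^p$ and $n\ge p+1$. Suppose that the errors are independent,
with density proportional to
\[
\phi(x)=\int_0^\infty z^{1/2}e^{-zx^2/2}h(z)\,dz .
\]
Give $(\beta,\sigma^2)$ the prior $1/\sigma^2$, and assume that the
posterior is proper. This is the model of Section~7.3 of \citet{QHK19}
with a scalar response. In the coordinates $\xi=\beta/\sigma$ and
$\tau=1/\sigma$, the augmented posterior is proportional to
\[
\tau^{n-p-1}1\{\tau>0\}\prod_{i=1}^n
\exp\{-z_i(\tau y_i-x_i^T\xi)^2/2\}\,z_i^{1/2}h(z_i).
\]
By Proposition~\ref{prop:H}(b), condition (H) holds whenever $\phi$ is
log-concave. This includes Laplace errors, but not Student's $t$
errors. In the Laplace case the operator is trace-class under the
propriety conditions of \citet{QHK19}, by a result of \citet{QH18}. All
of our theorems then apply.

\vspace*{10mm}
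\noindent{\LARGE\bf Appendix}
\appendix

\section{Proof of Proposition~\ref{prop:1d}}

\begin{proof}
Let $F$ be the distribution function of $f$, and put
$D(t)=\min\{F(t),1-F(t)\}$. Throughout, the mass of a set is its
probability under $f$.

\medskip\noindent\emph{Step 1: facts about $f$.}
Since $f$ is log-concave, $f\circ F^{-1}$ has the non-increasing
derivative $(\log f)'\circ F^{-1}$. It is therefore a positive concave
function on $(0,1)$. Comparing it with the lines through its value at
$F(t)$ that vanish at $0$ and at $1$ gives the first inequality below,
and unimodality gives the second. For all $x,t\in\cI$,
\begin{equation}\label{facts}
\Big|\frac{f(x)}{f(t)}-1\Big|\le\frac{|F(x)-F(t)|}{D(t)},\qquad
\min\{f(x),f(t)\}\,|x-t|\le|F(x)-F(t)| .
\end{equation}
On the interval $\{z:|F(z)-F(t)|\le D(t)/2\}$, the ratio $f(z)/f(t)$
lies in $[1/2,3/2]$. So this interval extends at least
$w(t):=D(t)/\{3f(t)\}$ on each side of $t$, and
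\begin{equation}\label{window}
|z-t|\le w(t)\quad\Longrightarrow\quad
z\in\cI\ \text{ and }\ \tfrac12f(t)\le f(z)\le\tfrac32f(t).
\end{equation}

\medskip\noindent\emph{Step 2: one close pair with small $a$ limits the overlap elsewhere.}
Define
\[
\Gamma(x)=\int_{\{x':f(x')\le f(x)\}}a(x,x')f(x')\,dx'.
\]
Suppose that $t,t'\in\cI$ and $\eta>0$ satisfy
\begin{equation}\label{cut}
a(t,t')\le1/7,\qquad|F(t)-F(t')|\le\eta\le D(t)/24 .
\end{equation}
We claim that, for every $x\in\cI$,
\begin{equation}\label{gamma}
\Gamma(x)\le48R^2\eta,\qquad\text{where }R=1+\frac{|F(x)-F(t)|}{D(t)}.
\end{equation}

Put $\ell=|t-t'|>0$ and $w=w(t)$. By \eqref{facts} and \eqref{cut},
$|f(t')/f(t)-1|\le1/24$. It follows that
\[
f(t)\ell\le2\eta,\qquad\ell\le w/4,\qquad h(t,t')\le f(t)/6 .
\]
Let $L=\ell\max\{2,\,4|x-t|/w\}$, and consider $x'\in\cI$ with
$|x-x'|\ge L$. Put $\theta=\ell/|x-x'|\le1/2$. Depending on the sign
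of $x'-x$, one of the pairs $(t,t')$ and $(t',t)$ can be written as
\[
\theta\,(x,x')+(1-\theta)\,(z,z)
\]
for some real $z$. In either case $|z-t|\le2(\ell+\theta|x-t|)\le w$,
so \eqref{window} applies. By the symmetry and log-concavity of $h$,
\[
h(x,x')^\theta f(z)^{1-\theta}\le h(t,t')\le f(z)/e .
\]
Hence
\[
h(x,x')\le f(z)e^{-1/\theta}\le\tfrac32f(t)\,e^{-|x-x'|/\ell}
\qquad\text{whenever }|x-x'|\ge L .
\]

On its domain, the integrand in $\Gamma(x)$ is at most $f(x)$, and it
is also at most $h(x,x')$. Splitting the integral at $|x-x'|=L$ gives
$\Gamma(x)\le2Lf(x)+3f(t)\ell$. By \eqref{facts}, $f(x)\le Rf(t)$ and
$f(x)|x-t|\le R(R-1)D(t)$. Therefore
\[
\Gamma(x)\le f(t)\ell\,\big[\max\{4R,\,24R(R-1)\}+3\big]\le24R^2f(t)\ell,
\]
which proves \eqref{gamma}.

\medskip\noindent\emph{Step 3: a small integral of $r$ produces such pairs.}
Let $Z=\{r\ge1/196\}$, and let $\zeta$ be its mass. Then
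$\zeta\le196\int rf$. By \eqref{rcond}, $a(t,t')\le1/7$ whenever
$t\in A\setminus Z$ and $t'\in A^c\setminus Z$. We will show that, for
every $\eta>\zeta$,
\begin{equation}\label{goal}
\int_A\int_Aa(x,x')f(x)f(x')\,dx\,dx'\le\frac{2500\,m\,\eta}{(1-m)^2}.
\end{equation}
The proposition follows by letting $\eta\downarrow\zeta$, because
$196\times2500<1/c_0$.

Put $\beta=(1-m)/4$. The left side of \eqref{goal} is at most $m^2$, so
we may assume that $24\eta\le\beta$. The set $A^c$ has mass $4\beta$,
the set $\{D<\beta\}$ has mass $2\beta$, and $\zeta<\beta$. So there is
a point $y\in A^c\setminus Z$ with $D(y)\ge\beta$.

Let $x\in A\setminus Z$ satisfy $D(x)\ge24\eta$, and let $W$ be the
closed interval between $x$ and $y$. The sets $W\cap(A\setminus Z)$ and
$W\cap(A^c\setminus Z)$ are non-empty, and they cover $W\setminus Z$.
The distance between their images under $F$ is thus at most $\zeta$.
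Choose $t$ in the first set and $t'$ in the second with
$|F(t)-F(t')|\le\eta$. Since $D$ is a concave function of $F$ and
$t\in W$,
\[
D(t)\ge\min\{D(x),D(y)\}\ge24\eta,\qquad
D(t)\ge\frac{|F(t)-F(x)|}{|F(y)-F(x)|}\,D(y)\ge\beta\,|F(t)-F(x)| .
\]
So \eqref{cut} holds, and $R\le1+1/\beta\le5/(1-m)$. By \eqref{gamma},
\[
\Gamma(x)\le\frac{1200\,\eta}{(1-m)^2}.
\]

The remaining points of $A$ lie in $Z\cup\{D<24\eta\}$, which has mass
at most $49\eta$. For them we use the trivial bound
$\int_Aa(x,x')f(x')\,dx'\le m$. By symmetry, the left side of
\eqref{goal} is at most twice the integral over the pairs with
$f(x')\le f(x)$. It is therefore at most
\[
2\Big\{49\,\eta\,m+\frac{1200\,\eta\,m}{(1-m)^2}\Big\},
\]
and \eqref{goal} follows.
\end{proof}

\end{document}
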